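# No Regret Online Scheduling of Multi-Stage Tasks without Stochastic Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online scheduling of multi-stage tasks when nothing is assumed about how the tasks are generated. One task arrives in each of $T$ time slots. Each task is an arbitrary unknown episodic Markov Decision Process (MDP) whose cost is its processing time, at most $D$ slots. The server learns only from the tasks it processes, and it must match the reward-to-cost ratio of the best policy in a class $\Pi$. We prove that no-regret scheduling is possible whenever $|\Pi|D^2\le T^{1-\delta}$, and that this range is essentially the largest possible. Over this range, the minimax convergence gap is of order $1/\sqrt{\log T}$, up to a factor $\sqrt{\log\log T}$. For short tasks, a second algorithm has gap $O(\log D/\log T)$. The algorithms also improve the regret bound of Feige, Koren and Tennenholtz for competing with stateful policies. For a fixed policy class, the bound falls from $O(T\log\log T/\log^{1/4}T)$ to $O(T/\log T)$. The number of states that can be handled rises from below $\sqrt{\log T}$ to $T^{1-\delta}$.

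## 1 Introduction

A server that processes tasks one after another is naturally judged by the reward it earns per unit of time. [Xu *et al.*, 2025] formulated this problem for tasks with several stages and gave a no-regret algorithm. Their guarantee needs i.i.d. task types, each with a fixed MDP. Workloads rarely behave this way: the mix of jobs shifts, and so do the running time and value of a given kind of job. This paper asks whether the no-regret property survives when *all* stochastic assumptions are removed, and at what rate.

The question has two major challenges. The first is a strong form of inter-dependence among tasks. The duration of one task decides which task is met next, so two servers that use the same policy but are one slot apart may never process the same task again. Knowing the best policy is therefore not enough. The learner must also be in step with it, and it loses this alignment whenever it explores. The second challenge is that alignment cannot be recognized directly. Rewards can drift at every time scale, so a low reward may indicate either a bad alignment or a bad period.

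Our contributions are as follows.

**Algorithm Design:** We propose Nested Stop-Loss, which combines two mutually recursive routines. One collects reward, and the other searches for the right alignment. We also propose Age-Based Redrawing, which abandons an alignment with a probability governed by its current loss divided by its age.

**Theoretical Analysis:** We prove a convergence gap of
$$O\Big(\min\Big\{\sqrt{\log\log T/\log T},\ \log D/\log T\Big\}\Big)$$
for every task sequence. The main idea is that at most time scales, either a stop-loss rule already earns nearly as much as the benchmark, or the same rule multiplies the probability of finding the benchmark. The second alternative cannot occur at too many scales.

**Lower Bounds:** Every algorithm has gap $\Omega(\log D/\log^{3/2}T)$, even with two policies and single-stage tasks. When $D$ is polynomial in $T$, this matches the upper bound up to $\sqrt{\log\log T}$. We also show that a horizon of order $|\Pi|D^2$ is necessary for a small gap.

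## 2 Related Work

Ratio maximization with stochastic tasks was studied by [Neely, 2021], who found the optimal rate when rewards and costs are seen before acting. Bandit feedback was treated in [Xu *et al.*, 2024] and multi-stage tasks in [Xu *et al.*, 2025]. The adaptive algorithms of [Neely, 2024; Neely, 2026] allow the distribution to change, but their guarantees apply to blocks of i.i.d. tasks. We assume no such blocks.

Adversarial models have mostly led to negative results or weaker benchmarks. No-regret strategies need not exist for ratio payoffs when the adversary moves once per decision [Mannor and Shimkin, 2008]. [Chawla *et al.*, 2017] compete with a family of schedulers on adversarial jobs, but add restarts to the benchmark when job lengths are hidden. Our benchmark is never restarted.

The closest work is [Feige *et al.*, 2017], on competing with $k$ policies of $S$ states each under bandit feedback. They prove regret $O(\sqrt{kS}\,T\log\log T/\log^{1/4}T)$ and a lower bound $\Omega(T/\log^{3/2}T)$. In our problem, the remaining processing time plays the role of the state. We take two ideas from their work: the reduction to a game with the moves "stay" and "guess again", and the observation that a bounded sequence is nearly constant at most scales. Their bound is sublinear only for $S=o(\sqrt{\log T})$. Our gains come from accumulating progress across scales.

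Several other tools have earlier sources. Switching with probability proportional to loss appears in [Geulen *et al.*, 2010]. Identity (8) below is a discrete relative of the Markov–Krein correspondence [Kerov, 1993]. Our lower bound follows the multi-scale approach of [Dekel *et al.*, 2014; Feige *et al.*, 2017]. It obtains the factor $\log D$ by using the Laplace tree noise of [Dwork *et al.*, 2010; Chan *et al.*, 2011].

## 3 System Model

In each slot $t\in[T]$, a task $m_t$ arrives. The task is an episodic MDP with its own stages, transition kernels, rewards and costs. The sequence $m_1,\dots,m_T$ is arbitrary, unknown and fixed in advance. The internal randomness of different tasks is independent.

If the server is free at the start of slot $t$, it either idles for one slot or processes $m_t$. Processing produces a total cost $c\in\{1,\dots,D\}$ and a total reward $r\in[0,c]$, and occupies slots $t,\dots,t+c-1$. Tasks that arrive while the server is busy are lost. The server observes only the trajectories of the tasks it processes. It knows $T$, $D\ge2$, and a finite class $\Pi$ of task-processing policies.

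**Reward-to-Cost Ratio Maximization:** A *run* of $\pi\in\Pi$ starts in some slot and processes tasks back to back with $\pi$. Let $V^\pi$ be the total reward of the tasks that the run from slot 1 completes by slot $T$. Define
$$\theta^*=\max_{\pi\in\Pi}\mathbb E[V^\pi]/T .$$
A run never idles, so $\theta^*$ is the best reward-to-cost ratio in $\Pi$ up to $O(D/T)$. For i.i.d. tasks and the class of all deterministic Markov policies, it is the benchmark of [Xu *et al.*, 2025] up to the same error.

**Convergence Gap & Regret:** Let $V$ be the reward of the tasks that the algorithm completes by slot $T$. We charge its idle time as cost and define
$$Gap(T)=\theta^*-\mathbb E[V]/T,\qquad \mathcal R(T)=T\cdot Gap(T).$$

It matters that the sequence is indexed by time. Suppose instead that the server must process a fixed list. Let each task in the first half offer $(r,c)=(1,2)$ or $(2,4)$, and let the second half consist entirely of $(0,2)$ or entirely of $(2,2)$. If the mean cost in the first half is $\bar c$, the two possible gaps are $\frac1{\bar c+2}-\frac16$ and $\frac14-\frac1{\bar c+2}$. They sum to $1/12$, so no-regret learning is impossible in that model.

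## 4 Algorithm Design

We divide time into epochs and let a bandit algorithm choose one policy per epoch. The main work is to keep up with an unseen run of that policy within the epoch.

### 4.1 Drawing and Following

Fix a policy and an epoch of $N$ *rounds*, each of $2D$ slots. The *score* of a run in a round is the reward of the tasks it completes in that round, divided by $3D$. These tasks occupy fewer than $3D$ slots, so scores lie in $[0,1]$. In each round, the server makes one of two moves.

- **Follow:** continue the current run and observe its score.
- **Draw:** finish the current task, idle, and start a new run in a uniformly random slot of the second half of the round. We credit this round with score zero.

A run starts a task at least once in every $D$ consecutive slots, which gives the following property.

> **(P)** Fix any run that has begun by the end of round $i$. A draw in round $i$ joins that run with probability at least $1/D$, whatever happened earlier. The server then receives that run's scores from round $i+1$ until its next draw.

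Every routine below opens with a draw, so its behavior does not depend on earlier moves.

We use Exp3 through the following guarantee [Bubeck and Cesa-Bianchi, 2012, Theorem 3.1]. With $A$ arms, $n$ plays and payoffs in $[0,1]$ fixed in advance, its expected average payoff is at least that of any arm minus $\sqrt{2A\log A/n}$.

### 4.2 Nested Stop-Loss

The algorithm has integer parameters $a\ge20$ and $L\ge7$. Let
$$\eta=L^{-2},\qquad B=L^{a+4},\qquad \mathcal V=\{0,1/L,\dots,1\}.$$
A block of level 0 is one round. A block of level $k\in[L]$ consists of $L^6$ consecutive *phases*, each containing $B$ blocks of level $k-1$. These smaller blocks are its *children*.

**Algorithm 1: Nested Stop-Loss.** Call Earn on consecutive blocks of level $L$, and draw in any leftover rounds. On a block of level 0, both Earn and Find simply draw. On higher blocks, the routines are as follows.

**Phase$(v)$.** Start in searching mode. For each child $J$ in the phase:

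- In searching mode, call Earn$(J)$ with probability $1-\eta$. Otherwise call Find$(J)$, set the balance to zero, and enter following mode.
- In following mode, follow throughout $J$ and add its average score minus $v$ to the balance. If the balance is negative, return to searching mode.

**Earn$(I)$.** Run Exp3 over the phases of $I$, with arms $\mathcal V\cup\{\text{pass}\}$ and the average score of a phase as payoff. Arm $v$ executes Phase$(v)$. Arm "pass" calls Earn on each child of the phase.

**Find$(I)$.** With probability $1/2$, call Find on a uniformly random child. Otherwise execute Phase$(v)$ on a uniformly random phase, with $v$ uniform in $\mathcal V$. In both cases, draw in all earlier rounds of $I$ and follow in all later ones.

If Phase$(v)$ spends much of its time following, that time earns about $v$ or more. If it spends most of its time searching, it tests many runs and keeps any run that stays above $v$. Earn profits from the first case and Find from the second.

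### 4.3 Age-Based Redrawing

An *atom* is a group of $w$ rounds. The server draws or follows in its first round and follows in the others. The *value* $x_t$ of atom $t$ is the total score of those other rounds divided by $w$. Its *loss* is $\ell_t=(3-x_t)/4\in[1/2,3/4]$. The *age* $s$ counts the atoms since the last draw, including the atom of that draw.

Redrawing with probability $\ell/s$ keeps a run of constant loss $\ell$ to age $s$ with probability about $s^{-\ell}$. Better runs are therefore held much longer, although no reference reward is known. We use a version of this rule that also depends on a deadline.

**Algorithm 2: Age-Based Redrawing.**

**Tile.** On a given interval of atoms, draw in the first atom. After an atom with loss $\ell$ and age $s$, when $d\ge1$ atoms remain, draw in the next atom with probability $(q-\phi)/(1-\phi)$, where
$$q=\frac{\ell(s+d)}{s(\ell+d)},\qquad \phi=\frac1{2(d+1)}. \tag{1}$$
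Since $\ell\in[1/2,3/4]$, we have $\phi\le q\le1$.

**Window.** On $W$ consecutive atoms, choose $y\in[W]$ with probability $1/(yH_W)$, where $H_W=\sum_{j\le W}1/j$. Cut the window by a uniformly shifted grid of spacing $y$. Run Tile on each complete piece, and draw in each remaining atom.

**Choice of scale.** Let $\Lambda=\log_2N$, $n=\lceil\log_{4/3}\Lambda\rceil$ and $w_0=\lceil\Lambda\rceil$. For $0\le i<n$, set
$$\log_2W_i=\Big\lceil\frac{\Lambda}{20}(3/4)^{(n-i)/2}\Big\rceil,\qquad w_{i+1}=W_iw_i .$$
Choose one index $i$ with probability proportional to $(4/3)^i$. Run Window repeatedly with $w=w_i$ and $W=W_i$, and draw in any leftover rounds.

## 5 Theoretical Results

**Theorem 1.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that, whenever $|\Pi|D^2\le T^{1-\delta}$, an algorithm guarantees on every task sequence that*
$$Gap(T)\le C_\delta\min\left\{\sqrt{\frac{\log\log T}{\log T}},\ \frac{\log D}{\log T}\right\}.$$

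**Theorem 2.** *There is an absolute constant $c>0$ for which the following statements hold, already for single-stage tasks and constant policies.*

1. *If $|\Pi|=2$ and $9\le D\le\sqrt T$, every algorithm has $Gap(T)\ge c\log D/\log^{3/2}T$ on some task sequence.*
2. *If $|\Pi|\ge2$, $9\le D\le T/3$ and $|\Pi|D^2\ge32T$, every algorithm has $Gap(T)\ge1/16$ on some task sequence.*

Taking $D=\lfloor T^{(1-\delta)/3}\rfloor$ in the first statement shows that the minimax regret over the instances of Theorem 1 lies between
$$\Omega\big(T/\sqrt{\log T}\big)\qquad\text{and}\qquad O\big(T\sqrt{\log\log T/\log T}\big).$$
The second statement shows that the condition of Theorem 1 cannot be relaxed to $|\Pi|D^2=O(T)$.

### 5.1 Proof of Theorem 1

Sample in advance the trajectory of every policy in $\Pi$ on every task, and condition on the result. Our algorithms process each task at most once and always use a policy in $\Pi$, so this sampling does not change their law. The scores of all runs are now fixed.

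Within an epoch, fix any run of the chosen policy that has begun by the end of the first round. We call it the *target*. The *shortfall* of an algorithm is the target's average score minus the algorithm's expected average score.

**Lemma 1.** *Let $\beta\in(0,1)$ and $D\le N^{1-\beta}$. For large $N$ and suitable $a,L$, Algorithm 1 has shortfall $O_\beta(\sqrt{\log\log N/\log N})$.*

**Lemma 2.** *For large $N$, Algorithm 2 has shortfall $O(\log D/\log N)$.*

Since $Gap(T)\le1$, we may assume that $T$ is large. Use $E=|\Pi|\lceil T^{\delta/2}\rceil$ epochs, each of $N=\lfloor T/(2DE)\rfloor$ rounds. The hypothesis gives $N\ge DT^{\delta/3}$. Hence $D\le N^{1-\delta/3}$ and $\log N\ge(\delta/3)\log T$.

In each epoch, Exp3 chooses a policy, and we apply whichever algorithm has the smaller bound. The payoff to Exp3 is the average score of the epoch. Each epoch opens with a draw, so all these payoffs can be sampled in advance. Exp3 therefore loses at most $T^{-\delta/4}\sqrt{2\log T}$ per epoch against any fixed policy.

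Apply Lemma 1 or Lemma 2 with the best policy's run from slot 1 as the target. One unit of average score equals $3/2$ units of reward per slot, and the slots outside the epochs contribute $O(1/N)$ to the gap. This proves Theorem 1. ∎

The proofs of the two lemmas use only property (P) and the fact that scores are fixed. They therefore apply to the model of [Feige *et al.*, 2017]. There, a policy is a finite automaton that chooses an action from its state and updates the state from the observed reward.

**Corollary 1.** *Consider $k$ such policies with $S\ge2$ states each, where $kS\le T^{1-\delta}$ and rewards in $[0,1]$ are fixed in advance. Under bandit feedback, one can achieve regret*
$$O_\delta\Big(T\min\Big\{\sqrt{\log\log T/\log T},\ \log S/\log T\Big\}\Big).$$

*Proof.* Let a round be one step, and let a run be a trajectory of a policy from some state and time. A draw spends one step and guesses the next state uniformly. Then (P) holds with $D=S$, and the argument above applies with $N=\lfloor T/E\rfloor$. ∎

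### 5.2 Analysis of Nested Stop-Loss

For a block $I$, let $\mu(I)$ be the target's average score, $e(I)$ the expected average score of Earn$(I)$, and $p(I)$ the probability that Find$(I)$ ends on the target. At level 0, we have $p(I)\ge1/D$. We write $\operatorname{avg}$ for the average over the children $J$ of $I$.

Let $s_v(J)$ be the probability that Phase$(v)$ is searching when it reaches $J$. Call $J$ *$v$-safe* if $\mu$ has average at least $v$ on every interval of children that begins immediately after $J$ and lies in the same phase.

**Lemma 3.** *For every block $I$ of positive level and every $v\in\mathcal V$,*
$$e(I)\ge\operatorname{avg}e(J)-\eta, \tag{2}$$
$$e(I)\ge\operatorname{avg}\big[s_v(J)e(J)+(1-s_v(J))v\big]-3\eta, \tag{3}$$
$$p(I)\ge\tfrac12\operatorname{avg}\big[\big(1+L^as_v(J)\mathbf 1\{J\text{ is }v\text{-safe}\}\big)p(J)\big]. \tag{4}$$

*Proof.* Each phase opens with a draw, so the Exp3 guarantee applies. Its loss is at most $\sqrt{2(L+2)\log(L+2)/L^6}\le\eta$. Comparing with the arm "pass" gives (2).

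Under Phase$(v)$, a child reached in searching mode has expected average score at least $(1-\eta)e(J)\ge e(J)-\eta$. Every stretch in following mode ends with balance at least $-1$. The expected number of such stretches is at most $\eta$ per child. Adding the loss of Exp3 gives (3).

For (4), the first branch of Find contributes $\frac12\operatorname{avg}p(J)$. The second branch selects a given phase and the threshold $v$ with probability $1/(2L^6(L+1))$. Given this selection, Find$(J)$ is called and ends on the target with probability $\eta s_v(J)p(J)$. If $J$ is $v$-safe, the balance then stays nonnegative, so the server follows the target to the end of $I$. In particular, these events are disjoint for different safe children. Block $I$ has $L^6B$ children and $B\eta/(L+1)\ge L^a$, which gives (4). ∎

We now choose a threshold for each block, for use in the analysis only. Fix a block of level $L$ as the root. For a block $I$ below or equal to it, define
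$$\sigma^2(I)=\operatorname{avg}\,(\mu(J)-\mu(I))^2,\qquad \tau(I)=(1+A(I))\sqrt{a/L},$$
where $A(I)$ is the sum of $\sigma^2$ over the strict ancestors of $I$.

Call a block of positive level *quiet* if $\sigma(I)\le\tau(I)$, and *noisy* otherwise. For a quiet block, let $v(I)$ be the largest threshold in $\mathcal V$ that is at most $\max\{0,\mu(I)-\sqrt a\,\tau(I)\}$. From now on, $s(J)$ and safety refer to this threshold. A quiet block is *active* if
$$f(I):=\operatorname{avg}\,(1-s(J))\ge1/a .$$

**Lemma 4.** *Every path from the root to a round contains at most $2L/a$ noisy blocks. In a quiet block, at most a fraction $1/a$ of the children are unsafe.*

*Proof.* The quantity $1/(1+A)$ starts at 1 and is nonincreasing along a path. At a noisy block, it falls by
$$\frac{\sigma^2}{(1+A)(1+A+\sigma^2)}\ge\frac{\sigma^2}{2(1+A)^2}>\frac a{2L}.$$
This proves the first claim.

For the second claim, all children are safe if $v(I)=0$. Otherwise, each unsafe child is immediately followed by an interval on which $\mu$ averages less than $\mu(I)-\sqrt a\,\tau(I)$. On that interval, $(\mu(J)-\mu(I))^2$ averages more than $a\tau(I)^2$. Scan from left to right, and select such an interval whenever the successor of an unsafe child is not yet covered. The selected intervals are disjoint and cover all these successors. Together they contain at most a fraction $\sigma^2(I)/(a\tau(I)^2)\le1/a$ of the children. ∎

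*Proof of Lemma 1.* Take $a=\lceil20/\beta\rceil$, and let $L$ be the largest integer with $L^{(a+10)L+1}\le N$. Root blocks have $L^{(a+10)L}$ rounds, so they cover all but a fraction $1/L$ of the epoch. Moreover, $\log N=(1+o(1))(a+10)L\log L$ and $(1-\beta)(a+10)\le a-10$. For large $N$, it follows that
$$D\le L^{(a-9)L},\qquad L=\Theta_\beta(\log N/\log\log N). \tag{5}$$

Consider a random descent from the root that moves to a uniformly random child at each of $L$ steps. Mark a step from a quiet block to its child $J$ as *searched* with probability $s(J)$, and as *followed* otherwise. A step *collects* if it leaves an active block and is marked followed.

*Reward of collecting steps.* Let $R(I)=\mu(I)-e(I)$. In an active block, the Cauchy–Schwarz inequality and $f(I)\ge1/a$ give
$$\operatorname{avg}\big[(1-s(J))(\mu(J)-v(I))\big]\le f(I)\big(\mu(I)-v(I)\big)+\sigma(I)\sqrt{f(I)}\le f(I)\lambda(I),$$
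where $\lambda(I)=2\sqrt a\,\tau(I)+1/L$. Use (3) in active blocks and (2) in all others. For the step from $I$ to $J$, we obtain
$$R(I)\le3\eta+\mathbb E\big[\mathbf 1\{\text{collects}\}\lambda(I)+\mathbf 1\{\text{does not collect}\}R(J)\ \big|\ I\big].$$

Along the descent, $\mu$ is a martingale in $[0,1]$. The final value of $A$ is the sum of its conditional variances, so its expectation is at most $1/4$. Since $A$ is nondecreasing and $R\le1$ at level 0, iterating the last inequality yields
$$R(\text{root})\le\frac{5a}{2\sqrt L}+\frac4L+\mathbb P(\text{no step collects}). \tag{6}$$

*Descents that never collect.* Call a step *good* if it leaves a quiet block, enters a safe child and is marked searched. Let $G$ count the good steps. Iterating (4) gives
$$1\ge p(\text{root})\ge 2^{-L}D^{-1}\,\mathbb E\big[L^{aG}\big].$$
By Markov's inequality and (5),
$$\mathbb P\big(G\ge(1-8/a)L\big)\le2^LD\,L^{-(a-8)L}\le(2/L)^L. \tag{7}$$

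Call a step from a quiet block *unlucky* if it enters an unsafe child, or if the block is inactive and the step is marked followed. By Lemma 4, each step is unlucky with conditional probability at most $2/a$. The number $Y$ of unlucky steps therefore satisfies $\mathbb E[e^Y]\le e^{4L/a}$, and so $\mathbb P(Y\ge6L/a)\le e^{-2L/a}$.

If no step collects, then every step is good, is unlucky, or leaves a noisy block. If also $Y<6L/a$, Lemma 4 gives $G\ge(1-8/a)L$. By (7), the last term of (6) is thus at most $e^{-2L/a}+(2/L)^L$. Hence $R(\text{root})=O_\beta(L^{-1/2})$, and (5) completes the proof. ∎

### 5.3 Analysis of Age-Based Redrawing

Throughout this subsection, $C$ is an absolute constant that may change from line to line.

For an interval $J$ of rounds, consider the runs that have begun by the end of its first round. Let $U(J)$ be the largest total score of such a run in the remaining rounds of $J$, divided by $|J|$. For atom $t$, write $u_t$ for this quantity and let $g_t=u_t-x_t$ be the *excess loss*. The excess loss is always nonnegative, which lets us compare algorithms up to constant factors.

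**Lemma 5.** *Fix a window of $W\ge2$ atoms and a run that has begun by the end of its first round. If that run has excess losses $g_t^*$, then Window satisfies*
$$\mathbb E\sum_{t=1}^Wg_t\le4\sum_{t=1}^Wg_t^*+\frac{CW\log D}{\log W}.$$

*Proof.* We use two kinds of auxiliary process, both of which draw in atom 1. Process $P$ redraws after each atom with probability $\ell/s$. For $z\in[W]$, process $Q_z$ redraws after atom $t<z$ with the probability $q$ in (1), where $d=z-t$. Let $s_t$ be the age at atom $t$, and set $\rho_z=\mathbb E_P[1/s_z]$.

*Large losses force frequent draws.* Put $h_t=1/(s_t+z-t)$. The ratio $h_{t+1}/h_t$ is $(s+d)/d$ after a draw and $1$ otherwise. By (1), each of the two decisions after atom $t$ satisfies
$$P(\text{decision})\,\frac{h_{t+1}}{h_t}=Q_z(\text{decision})\Big(1+\frac{\ell_t}{z-t}\Big).$$
Both processes choose new runs in the same way, and $h_1=1/z$. Multiplying along a trajectory therefore gives
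$$z\rho_z=\mathbb E_{Q_z}\prod_{t<z}\Big(1+\frac{\ell_t}{z-t}\Big). \tag{8}$$
Jensen's inequality and $\log(1+\ell/d)\ge\ell/(d+1)$ imply
$$\sum_{t\le z}\frac{\mathbb E_{Q_z}[\ell_t]}{z-t+1}\le\log(W\rho_z)+1. \tag{9}$$

*Frequent draws would find the fixed run.* Process $P$ decides to draw after atom $z$ with probability at least $\rho_z/2$. For $z<W$, this draw joins the fixed run with probability at least $1/D$. If it does, no later draw occurs with probability
$$\prod_{t=z+1}^W\Big(1-\frac{\ell_t^*}{t-z}\Big)\ge\exp\Big(-\sum_{t=z+1}^W\frac{\ell_t^*}{t-z}-C\Big),$$
where $\ell_t^*$ is the loss of that run. Here we used $\log(1-y)\ge-y-4y^2$ on $[0,3/4]$.

The events "the last decision to draw comes after atom $z$", for $z\in[W]$, are disjoint. Therefore
$$\sum_{z=1}^W\rho_z\exp\Big(-\sum_{t>z}\frac{\ell_t^*}{t-z}\Big)\le CD .$$
Apply Jensen's inequality to the uniform average over $z$, and then use (9). This gives
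$$\sum_{t\le z\le W}\frac{\mathbb E_{Q_z}[\ell_t]}{z-t+1}\le H_W\sum_t\ell_t^*+CW\log D .$$

On the left, atom $t$ has total weight $H_{W-t+1}$, and $\sum_t(H_W-H_{W-t+1})\le W$. We may thus subtract $(3-u_t)/4$ from every loss on both sides, at a cost of at most $W$. Multiplying by 4 yields
$$\sum_{t\le z\le W}\frac{\mathbb E_{Q_z}[g_t]}{z-t+1}\le H_W\sum_tg_t^*+CW\log D. \tag{10}$$

*Comparison with Window.* Implement $Q_z$ by first forcing a draw with probability $\phi$, and otherwise drawing with probability $(q-\phi)/(1-\phi)$. The forcing coins are independent of everything else. Count the initial draw as forced. For $b\le t\le z$, the last forced draw up to atom $t$ occurs in atom $b$ with probability at least
$$\frac1{2(z-b+2)}\prod_{j=b}^{t-1}\Big(1-\frac1{z-j+1}\Big)\ge\frac{z-t+1}{4(z-b+1)^2}.$$
Given this event, atoms $b,\dots,t$ evolve exactly as under Tile on $[b,z]$.

Let $\Gamma(b,z)$ be the expected total excess loss of that tile. Since $g_t\ge0$, the left side of (10) is at least
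$$\frac14\sum_{b\le z}\frac{\Gamma(b,z)}{(z-b+1)^2}.$$
Window uses the tile $[b,z]$ with probability $1/(H_W(z-b+1)^2)$. In expectation, at most $2W/H_W$ atoms lie outside complete tiles. Multiplying (10) by $4/H_W$ proves the lemma. ∎

The random choice of scale removes the factor 4.

*Proof of Lemma 2.* Since $\sum_{j\ge1}(3/4)^{j/2}<7$, we have $w_n\le\sqrt N$ for large $N$. After ignoring fewer than $\sqrt N$ rounds, we may assume that $w_n$ divides $N$. Let $U_i$ be the average of $U(J)$ over the consecutive intervals of length $w_i$.

Suppose index $i$ is chosen. In each window $I$, apply Lemma 5 to the run that attains $U(I)$. Its average atom value is at least $U(I)-1/w_i$. The algorithm's expected average score is therefore at least
$$4U_{i+1}-3U_i-\frac4{w_0}-\frac{C\log D}{\log W_i}.$$

Index $i$ has probability $(4/3)^i/Z$, where $Z=3((4/3)^n-1)$. Under these weights, the first two terms telescope:
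$$\frac1Z\sum_{i<n}(4/3)^i(4U_{i+1}-3U_i)=U_n-\frac{U_0-U_n}{(4/3)^n-1}\ge U_n-\frac1{\Lambda-1}.$$
The two error terms have expectation at most
$$\frac4\Lambda+\frac{C\log D}{\Lambda}\sum_{i<n}(3/4)^{(n-i)/2}=O\Big(\frac{\log D}{\Lambda}\Big).$$
Finally, $U_n$ is at least the target's average score minus $1/w_n$. ∎

### 5.4 Proof of Theorem 2

We construct random task sequences, so it suffices to consider deterministic algorithms. All tasks have one stage and look identical before they are processed. Each policy always plays one fixed action.

Let $n=\lfloor D/3\rfloor\ge\max\{3,D/4\}$ and $N=\lfloor T/(2n)\rfloor-1\ge T/(4n)$. After the first $n$ slots, divide time into *periods* of $2n$ slots. The first $n$ slots of a period are its *entries*. Choose independent uniform entries $B_1,\dots,B_{N+1}\in[n]$, one for each period, and an independent uniform *secret action*.

In slot 1, the secret action has reward zero and frees the server at entry $B_1$ of period 1. Every other outcome has cost 1 and reward 0, except at the entries of periods $1,\dots,N$. A task at one of those entries always frees the server at an entry of the next period. Its cost lies in $[n+1,3n-1]$, so the server can process at most one entry task per period.

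**Proof of statement 1.** There are two actions, and they have identical effects after slot 1.

*The instance.* Let $\Lambda=\lceil\log_2N\rceil+1$. For each dyadic interval $J\subseteq[2^{\Lambda-1}]$, take an independent Laplace variable $Z_J$ of scale $b=1/(32\sqrt\Lambda)$. Set
$$\xi_i=\frac12+\sum_{J\ni i}Z_J,\qquad \epsilon=\frac{b\log n}{\Lambda}\le\frac14 .$$
In period $i$, the task at entry $j$ has reward $n\,[\xi_i+\epsilon\mathbf 1\{j=B_i\}]_0^1$, where the brackets denote clipping to $[0,1]$. The task at $B_i$ leads to $B_{i+1}$. Each other entry task leads independently to a uniform entry different from $B_{i+1}$. The secret action's policy thus earns the largest possible reward in every period.

The noise has two useful properties. First, $\xi_i$ has variance $1/512$, so $\mathbb P(|\xi_i-1/2|>1/4)\le1/32$. Second, every suffix of $[2^{\Lambda-1}]$ is a disjoint union of at most $\Lambda$ dyadic intervals. Shifting all coordinates in a suffix by $\epsilon$ therefore changes the joint density of any subfamily of the $\xi_i$ by a factor of at most $e^{\epsilon\Lambda/b}=n$.

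*The algorithm's information.* With probability at least $1/2$, the algorithm does not play the secret action in slot 1. Condition on this event, which is independent of the rest of the construction. We may let the algorithm observe the unclipped values $y_i=\xi_i+\epsilon h_i$, where $h_i$ indicates that its entry in period $i$ is $B_i$.

The entry to which a processed task leads is uniform on $[n]$, whatever the value of $h_i$. Call a maximal sequence of entry tasks processed back to back a *stay*. The bit $h_i$ is constant during a stay. At the start of a new stay, given all earlier bits, links and noise, it equals 1 with probability $0$, $1/n$ or $1/(n-1)$.

Fix an observed history that ends with an entry task in period $i$. The posterior probability of a bit pattern $h$ is proportional to $\nu(h)F(y-\epsilon h)$. Here $\nu(h)$ is the product of the transition probabilities just described, and $F$ is the density of $\xi$ at the observed periods.

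Map each pattern with $h_i=1$ to the pattern whose bits in the last stay are zero. This map is injective. It multiplies $\nu$ by at least $n-2$ and $F$ by at least $1/n$. The posterior odds of $h_i=1$ are thus at most $n/(n-2)\le3$.

*The gap.* The algorithm therefore misses $B_i$ with probability at least $1/4$. A miss costs at least $n\epsilon$ when $\xi_i\in[1/4,3/4]$, and regret is never negative in any period. Hence
$$\mathbb E[\mathcal R(T)]\ge\frac12\Big(\frac14-\frac1{32}\Big)Nn\epsilon=\Omega\Big(\frac{T\log D}{\log^{3/2}T}\Big).$$

**Proof of statement 2.** Use $|\Pi|$ actions. The secret action at entry $B_i$ has reward $n$ and leads to $B_{i+1}$. Every other choice at an entry has reward 0 and cost $2n$.

Until its first correct guess, the algorithm receives deterministic feedback. It therefore follows a fixed list, with at most one action for slot 1 and at most one entry–action pair per period. Some guess on this list is correct with probability at most
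$$\frac1{|\Pi|}+\frac N{n|\Pi|}\le\frac12+\frac{8T}{|\Pi|D^2}\le\frac34 .$$
Otherwise the algorithm earns nothing. The best policy always earns the maximum reward $Nn\ge T/4$, so the expected gap is at least $1/16$. ∎

## 6 Conclusion

We showed that no-regret scheduling of multi-stage tasks needs no stochastic assumption on arrivals, rewards, costs or transitions. It is possible once the horizon polynomially exceeds $|\Pi|D^2$, and the worst-case gap is then of order $1/\sqrt{\log T}$ up to a factor $\sqrt{\log\log T}$. The polynomial rates known for stochastic tasks therefore cannot extend to arbitrary sequences.

Our guarantees are asymptotic, and two gaps remain. The first is the factor $\sqrt{\log\log T}$. The second concerns constant $D$, where the optimal gap lies between $1/\log^{3/2}T$ and $1/\log T$.
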